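# Sharing Exact Matrix Products in the Mixed-Precision Refinement of a Subset of Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many exact matrix–vector products are needed to refine the $k$ leading eigenvectors of a real symmetric matrix when a copy with error at most $u$ can be used freely. Suppose that the wanted eigenvalues are distinct and lie in $[g,2g]$, that the others lie in $[-W,0]$ with $W\ge\max(4u,k^2g)$, and that the starting vectors are sufficiently accurate. In the high-accuracy limit, and in the worst case over all dimensions, the number of exact products per digit is then of order $k/\operatorname{asinh}(k\sqrt{g/u})$. Separate refinement takes order $k/\operatorname{asinh}\sqrt{g/u}$, so joint refinement makes the copy behave as if it were $k^2$ times more accurate. The upper bound comes from a recurrence with one exact product and one low-precision solve per step. The lower bound covers all adaptive randomized methods, and the leading constants agree as $k^2g/u\to\infty$. We also treat narrower spectra, a multiple eigenvalue and, for evenly spread eigenvalues, finite accuracy. Arithmetic outside the low-precision solves is assumed exact.

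## 1. Introduction

Mixed-precision eigensolvers obtain rough eigenvectors of a symmetric matrix $A\in\mathbb R^{n\times n}$ cheaply and then improve them in higher precision. Dongarra, Moler and Wilkinson [7] refine one eigenpair, and Ogita and Aishima [15] refine a complete eigenbasis.

Terao, Ozaki, Imamura and Ogita [21] recently treated a subset of $k\ll n$ eigenvectors. They compute an approximation $\widehat X$ from a single-precision copy of $A$ and correct it through an orthogonal completion $\widehat H$. The copy plays no further part, and every step multiplies the exact matrix by all $k$ columns.

We ask what happens if the copy is kept. **When exact products are the expensive resource, does refining $k$ eigenvectors cost $k$ times as much as refining one?**

After a shift, suppose that the eigenvalues of $A$ and its copy $A_0$ satisfy

$$
\lambda_1\ge\dots\ge\lambda_k\ge g>0\ge\lambda_{k+1}\ge\dots\ge\lambda_n\ge-W,\qquad \|A-A_0\|\le u. \tag{1.1}
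$$

We call $\lambda_1,\dots,\lambda_k$ the targets. To reduce the error by a factor $\eta$, we count exact products per unit of $\log(1/\eta)$. Two ways of saving products are well known.

The first is to share one Krylov sequence. For distinct targets, the Lanczos method needs order $1/\operatorname{asinh}\sqrt{g/W}$ products per unit, whatever the value of $k$ [16]. See [4, 12] for recent analyses of single-vector and small-block methods. This approach does not use the copy.

The second is to precondition with the copy, as in Jacobi–Davidson and mixed-precision LOBPCG methods [11, 14]. Preconditioned conjugate gradients on the $k$ correction equations need order $k/\operatorname{asinh}\sqrt{g/u}$ products per unit. The width $W$ disappears, but the factor $k$ returns.

These two savings are hard to combine, because a general preconditioner destroys the shift invariance of Krylov spaces. Existing remedies use polynomial preconditioners [9], shift-and-invert solves [17], or block methods that process every right-hand side [19]. To our knowledge, the smaller of the two counts above is the best available bound under (1.1). The lower bounds in [6, 18] concern methods that are not given a copy.

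We show that the answer is governed by

$$
\Gamma=\frac{k}{\operatorname{asinh}\big(k\sqrt{g/u}\big)+k\operatorname{asinh}\sqrt{g/W}}. \tag{1.2}
$$

Our results assume $u\le W/4$, a sufficiently accurate start, and exact arithmetic outside the low-precision solves. Lower bounds are worst-case over all $n$.

- We give a refinement method in which one exact product serves several eigenvectors. For distinct targets, it or the Lanczos method needs at most $40\Gamma$ products per unit as $\eta\to0$.
- For targets in $[g,2g]$, every adaptive randomized method needs at least $\Gamma/8$ products per unit as $\eta\to0$.
- For distinct targets in $[g,2g]$ with $k^2g\le W$, the optimal limiting count is $(1+o(1))\,k/\log(k^2g/u)$ as $k^2g/u\to\infty$.
- If these targets are also evenly spread, and $\eta$ is below a fixed power of $g/(2W)$, we obtain matching non-asymptotic bounds, up to constant factors and $O(k)$ products. The gain $k^2$ is then replaced by $\min\{k,\log(1/\eta)\}^2$.

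Several ingredients are borrowed. Superposing frequencies in one time-stepping run is used in the WaveHoltz method [1]. Our predictor is an instance of the internal model principle [8], and its analysis uses the small-gain argument [22]. The lower bound uses hidden rotations [5, 13], Chebyshev rational functions [3] and the McMillan degree [10]. The new elements are a predictor that retains the square-root rate, and a family of matrices on which $k$ distinct eigenvalues are as hard as one multiple eigenvalue.

Section 2 fixes notation. Section 3 contains the method, its analysis and the lower bound. Section 4 compares costs, Section 5 gives variants, and Section 6 concludes.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The first $k$ columns of $I_n$ form $I_{n,k}$. We put

$$
\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\qquad \rho=\max(\lambda_1,W)\ge\|A\|,\qquad \kappa=k\sqrt{g/u},\qquad L=\log(1/\eta).
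$$

The columns of $X$ are orthonormal eigenvectors for the targets. The error $\operatorname{err}(\widehat X)$ of a full-rank $n\times k$ matrix is $\|\tan\Theta\|_F$, where $\Theta$ holds the principal angles between its range and that of $X$. For the ranges of $\binom{I}{G}$ and $\binom{I}{G'}$,

$$
\|\sin\Theta\|_F=\big\|(I+GG^{\mathsf T})^{-1/2}(G'-G)(I+G'^{\mathsf T}G')^{-1/2}\big\|_F. \tag{2.1}
$$

For $x\ge0$ and $c\ge1$ we use

$$
\log(1+x)\le\operatorname{asinh}x\le\log(1+2x),\qquad \operatorname{asinh}(cx)\le\min\{c\operatorname{asinh}x,\ \operatorname{asinh}x+\log c\}.
$$

Also, $x/\operatorname{asinh}x$ is increasing, and $\operatorname{acosh}(1+2x^2)=2\operatorname{asinh}x$.

A sequence of vectors $y_0,y_1,\dots$ is identified with the series $y(w)=\sum_l y_lw^l$, and $\|y\|_{\ell^2}^2=\sum_l\|y_l\|^2$.

## 3. Main Results

Fix $\Lambda$, $u$ and $W$ with $0<u\le W/4$. An *instance* consists of symmetric matrices $A,A_0$ of any order satisfying (1.1), and a matrix $\widehat X$ with $k$ orthonormal columns.

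A *method* receives $A_0$ and $\widehat X$ and may compute with them without restriction. It accesses $A$ only through exact products $q\mapsto Aq$. It may be adaptive and randomized, and it may depend on $\Lambda,u,W$.

For $0<\eta\le1$, let $N(\eta)$ be the least $N$ for which there are $\epsilon_0>0$ and a method with the following property. On every instance with $\operatorname{err}(\widehat X)\le\epsilon_0$, the method makes at most $N$ exact products and, with probability at least $1/2$, returns $\widetilde X$ with

$$
\operatorname{err}(\widetilde X)\le\eta\operatorname{err}(\widehat X).
$$

The algorithm below is deterministic and uses only the bounds $g,u,\rho$, not the targets themselves.

### 3.1. Algorithm

#### 3.1.1. The correction equations

After forming $A\widehat X$, we rotate the columns of $\widehat X$ into Ritz vectors. As in [21], we complete them to an orthogonal matrix $\widehat H=(\widehat X,\widehat H_2)$, which is stored in compact WY form after a choice of column signs [2]. Then

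$$
\widehat H^{\mathsf T}A\widehat H=\begin{pmatrix}\widetilde D&V^{\mathsf T}\\ V&C\end{pmatrix},\qquad \widetilde D=\operatorname{diag}(\widetilde d_1,\dots,\widetilde d_k),\quad \widetilde d_1\ge\dots\ge\widetilde d_k .
$$

The linearized correction $E$ solves $E\widetilde D-CE=V$. The method of [21] drops the term $CE$. We keep it and write the equation column by column as

$$
(B+\sigma_jI)e_j=v_j,\qquad B=\tfrac g4I-C,\qquad \sigma_j=\widetilde d_j-\tfrac g4. \tag{3.1}
$$

A product with $B$ costs one exact product. The matrix $B_0=\frac g4I-\widehat H_2^{\mathsf T}A_0\widehat H_2$ involves only the copy, and $\|B-B_0\|\le u$.

#### 3.1.2. A shared iteration for several shifts

Consider $m$ of the equations (3.1), with distinct positive shifts $\sigma_1,\dots,\sigma_m$. For a parameter $\theta>\max_j\sigma_j$, define

$$
w_j=1-\sqrt{\sigma_j/\theta},\qquad \psi(w)=(1-w)^3\prod_{j=1}^m\frac{1-w/w_j}{1-w_jw}=1+\sum_{i\ge1}\psi_iw^i .
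$$

Let $c_j=\lim_{w\to w_j}\psi(w)/(1-w/w_j)$, which is nonzero because the $w_j$ are distinct. We call $\theta$ *admissible* if

$$
\Pi:=\prod_{j=1}^m w_j\ \ge\ \frac{4u}{\theta}. \tag{3.2}
$$

**Algorithm 1.** Shared iteration with $s\ge1$ steps.

1. Set $x_{-1}=x_{-2}=0$, and run lines 2–5 for $l=0,\dots,s-1$.
2. Predict $p_l=-\sum_{i=1}^l\psi_ix_{l-i}$.
3. Form $r_l=\sum_jw_j^{-l}v_j-Bp_l-\theta(p_l-2x_{l-1}+x_{l-2})$. *(One exact product.)*
4. Solve $(B_0+\theta I)y_l=r_l$. *(Uses only the copy.)*
5. Set $x_l=p_l+y_l$.
6. Return $\widetilde e_j=c_j^{-1}\sum_{l<s}w_j^ly_l$ for $j=1,\dots,m$.

This is implicit time stepping for a forced wave equation, with each implicit solve replaced by one step of iterative refinement. The predictor is exact on the $m$ forced modes, so the error of the copy does not bias them.

The speed of the iteration and its start-up cost are described by

$$
\bar w=\max_jw_j,\qquad \chi_j=\prod_{i\ne j}\frac{|\sqrt{\sigma_i}-\sqrt{\sigma_j}|}{\sqrt{\sigma_i}+\sqrt{\sigma_j}}.
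$$

#### 3.1.3. The refinement cycle

A *plan* is a partition of the $k$ shifts into groups, with an admissible $\theta$ for each group. Its *price* $\mathcal P$ is the sum of $1/\log(1/\bar w)$ over the groups. Let $\chi$ be the smallest $\chi_j$, each computed within its own group.

**Algorithm 2.** Refinement by a factor $\eta$.

1. Form $A\widehat X$, pass to Ritz vectors, and set up (3.1).
2. Choose a plan as in Lemma 3.4, and set $L_0=\log\dfrac{64k\rho(1+\mathcal P)}{\eta g\chi}$.
3. Run Algorithm 1 on each group with $s=\lceil L_0/\log(1/\bar w)\rceil$.
4. Return $\widetilde X=\widehat X+\widehat H_2\widetilde E$, where $\widetilde E=(\widetilde e_1,\dots,\widetilde e_k)$.

Since $\psi$ is rational of degree $m+3$, the predictor can be evaluated from $O(m)$ earlier vectors. The sums for $\widetilde e_j$ can be accumulated during the run. Apart from the low-precision solver, a cycle therefore needs $O(nk)$ storage and $O(nk)$ additional vector arithmetic per exact product.

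### 3.2. Convergence Analysis

#### 3.2.1. Previous work

We need two standard facts, and include proofs to fix the constants. The first is perturbation theory for invariant subspaces in the style of Stewart [20].

**Lemma 3.1.** *Let $\epsilon=\operatorname{err}(\widehat X)$ satisfy $\rho\epsilon^2\le g/8$. Write the range of $X$ as the range of $\widehat H\binom IG$, so that $\|G\|_F=\epsilon$. Then*

$$
|\widetilde d_j-\lambda_j|\le2\rho\epsilon^2,\quad B\succeq0,\quad \sigma_j\ge g/2,\quad \|V\|_F\le2\rho\epsilon,\quad \|E-G\|_F\le4\rho\epsilon^3/g .
$$

*Proof.* Write $A=X\Lambda X^{\mathsf T}+X_\perp\Lambda_\perp X_\perp^{\mathsf T}$ with $\Lambda_\perp\preceq0$. Both $X_\perp^{\mathsf T}\widehat X$ and $X^{\mathsf T}\widehat H_2$ have Frobenius norm at most $\epsilon$. This gives $\|V\|_F\le2\rho\epsilon$ and $C\preceq\rho\epsilon^2I$, and hence $B\succeq0$.

The matrix $X^{\mathsf T}\widehat X$ is within $\epsilon^2/2$ of its orthogonal polar factor $O$. Thus $\|\widetilde D-O^{\mathsf T}\Lambda O\|\le2\rho\epsilon^2$, and Weyl's inequality gives the bounds on $\widetilde d_j$ and $\sigma_j$.

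Invariance of the range of $X$ means that $G\widetilde D-CG=V-GV^{\mathsf T}G$. Subtract this from the equation for $E$ and use $B+\sigma_jI\succeq\frac g2I$. ∎

The second fact is the classical bound behind the Lanczos method [16].

**Lemma 3.2.** *For distinct targets, $\limsup_{\eta\to0}N(\eta)/L\le1/(2\operatorname{asinh}\sqrt{g/W})$.*

*Proof.* Let $z$ be the sum of the Ritz vectors. For small $\epsilon$, its component along each target eigenvector has modulus at least $1/2$, and $\|X_\perp^{\mathsf T}z\|\le\sqrt k\,\epsilon$. With $T_s$ the Chebyshev polynomial, put

$$
p_j(t)=T_s(1+2t/W)\prod_{i\le k,\ i\ne j}(t-\lambda_i).
$$

The vectors $p_j(A)z$ cost at most $s+2k$ products in total. The error of their span is $O(\epsilon/T_s(1+2g/W))$, with a constant depending only on $\Lambda$ and $W$. Finally, $T_s(1+2g/W)\ge\frac12\exp(2s\operatorname{asinh}\sqrt{g/W})$. ∎

#### 3.2.2. Analysis of the proposed method

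The next lemma uses only a backward error bound for line 4 of Algorithm 1. The errors of the low-precision solves may therefore be nonsymmetric and may change from step to step.

**Lemma 3.3.** *Let $B\succeq0$, let the shifts be distinct and positive, and let $\theta$ be admissible. Suppose that each $y_l$ satisfies*

$$
\|(B+\theta I)y_l-r_l\|\le u\|y_l\|,
$$

*as it does when line 4 is solved exactly. Then*

$$
\|\widetilde e_j-e_j\|\le\frac{4\bar w^{\,s}}{(1-\bar w)\chi_j\sigma_j}\sum_{i=1}^m\|v_i\| .
$$

*Proof.* Put $\xi_l=(B+\theta I)y_l-r_l$ and $b(w)=\sum_jv_j/(1-w/w_j)$. Continue the iteration indefinitely. As formal power series, lines 2–5 give

$$
y=\psi x,\qquad \big(B+\theta(1-w)^2I\big)x=b+\xi .
$$

Therefore

$$
y=\mathcal Gb+\mathcal G\xi,\qquad \mathcal G(w)=\psi(w)\big(B+\theta(1-w)^2I\big)^{-1}. \tag{3.3}
$$

For $|w|<1$, the number $z=1-w$ satisfies $\operatorname{Re}z>|z|^2/2$. Hence, for $a\ge0$,

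$$
|z^2+a|=|z+\mathrm i\sqrt a|\,|z-\mathrm i\sqrt a|\ge|z|\operatorname{Re}z\ge|z|^3/2 .
$$

The inverse in (3.3) thus has norm at most $2/(\theta|1-w|^3)$. The $j$th fraction in $\psi$ has modulus at most $1/w_j$. It follows that $\mathcal G$ is analytic in the unit disk, with $\|\mathcal G(w)\|\le2/(\theta\Pi)\le1/(2u)$.

The zeros of $\psi$ cancel the poles of $b$, and the same estimates give

$$
\Big\|\frac{\mathcal G(w)}{1-w/w_i}\Big\|\le\frac{2w_i}{\theta\Pi\,|1-w_iw|},\qquad
\|\mathcal Gb\|_{\ell^2}\le\frac{2\bar w}{\theta\Pi\sqrt{1-\bar w^2}}\sum_i\|v_i\| . \tag{3.4}
$$

The first $l$ coefficients of $\mathcal G\xi$ depend only on the first $l$ coefficients of $\xi$. By Parseval's identity, their $\ell^2$ norm is at most half that of $y_0,\dots,y_{l-1}$. Applying (3.3) to these coefficients and letting $l\to\infty$ yields $\|y\|_{\ell^2}\le2\|\mathcal Gb\|_{\ell^2}$.

In particular, $y$ and $\xi$ are analytic in the disk. Since $\mathcal G(w_j)=0$ and $\theta(1-w_j)^2=\sigma_j$, equation (3.3) gives $y(w_j)=c_je_j$. By the Cauchy–Schwarz inequality,

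$$
\|\widetilde e_j-e_j\|\le\frac{w_j^s}{|c_j|\sqrt{1-w_j^2}}\,\|y\|_{\ell^2}.
$$

Finally, $1-w_iw_j\le(1-w_i)+(1-w_j)$ implies

$$
|c_j|=\frac{(1-w_j)^2}{1+w_j}\,\frac{w_j}{\Pi}\prod_{i\ne j}\frac{|w_i-w_j|}{1-w_iw_j}\ \ge\ \frac{\sigma_jw_j\chi_j}{\theta\Pi(1+w_j)} .
$$

Combining these bounds with (3.4) proves the claim. ∎

We next choose the groups and their parameters.

**Lemma 3.4.** *Let $h>0$, and let all shifts be distinct.*

1. *A set of at most $m$ shifts with $h\le\sqrt{\sigma_j/u}\le2h$ has a plan of price at most $9m/\operatorname{asinh}(mh)$.*
2. *Any $k$ shifts with $\sqrt{\sigma_j/u}\ge h$ have a plan of price at most $27k/\operatorname{asinh}(kh)$.*
3. *They also have a plan of price at most $(1+o(1))\,k/(2\log(kh))$ as $kh\to\infty$, uniformly in the shifts.*

*Proof.* For a single shift $\sigma$, take $\theta=\sigma+8u$ and put $q=\sqrt{\sigma/(8u)}$. Then

$$
1/w_1=\sqrt{1+q^2}\,\big(\sqrt{1+q^2}+q\big)\le2(1+q^2)=\theta/(4u).
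$$

So $\theta$ is admissible, and

$$
\log(1/w_1)\ge\max\{\operatorname{asinh}q,\ \log q^2\}. \tag{3.5}
$$

(1) Put $x=2mh$ and $\ell=\log(1+x)\ge\operatorname{asinh}(mh)$.

If $\ell\le m$, use one group with $\theta=4ux^2/\ell^2$. Then $\sqrt{\sigma_j/\theta}$ lies in $[\ell/(4m),\ell/(2m)]\subset(0,\frac12]$. Since $1-t\ge e^{-2t}$ on $[0,\frac12]$ and $\ell\le x/\sqrt{1+x}$,

$$
\Pi\ge e^{-\ell}=\frac1{1+x}\ge\frac{\ell^2}{x^2}=\frac{4u}\theta .
$$

Thus $\theta$ is admissible, and the price is at most $4m/\ell$.

If $\ell>m$, then $\ell\le\log m+\log(1+2h)\le\ell/e+\log(1+2h)$. By concavity,

$$
\ell\le\frac{2\sqrt8}{1-1/e}\log\Big(1+\frac h{\sqrt8}\Big)\le9\operatorname{asinh}\frac h{\sqrt8}.
$$

By (3.5), groups of size one have total price at most $9m/\ell$.

(2) For $c=0,1,\dots$, let $m_c$ be the number of shifts with $\sqrt{\sigma_j/u}\in[2^ch,2^{c+1}h)$. Apply (1) to each nonempty class. Since $x/\operatorname{asinh}x$ is increasing, the total price is at most

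$$
9\sum_{c\ge0}\frac{\max(m_c,2^{-c}k)}{\operatorname{asinh}(kh)}\le\frac{27k}{\operatorname{asinh}(kh)} .
$$

(3) Fix $0<\delta<1/10$ and use the classes $[h_c,h_{c+1})$, where $h_c=(1+\delta)^ch$. Call a class small if its size satisfies $m_c<\delta^2(1+\delta)^{-c}k$. As in (2), the small classes have total price at most $18\delta k/\operatorname{asinh}(\delta^2kh)$.

For any other class, $\ell=\log(m_ch_c)\ge\log(\delta^2kh)$ tends to infinity. If $\ell\le\delta m_c$, use one group with

$$
\sqrt{\theta/u}=\frac{(1+\delta)m_ch_c}{2(1-3\delta)\ell}.
$$

Then $\sqrt{\sigma_j/\theta}\le2(1-3\delta)\ell/m_c\le2\delta$, so

$$
\log\frac1\Pi\le\frac{2(1-3\delta)\ell}{1-2\delta}\le2(1-\delta)\ell,\qquad \log\frac\theta{4u}\ge2\ell-2\log(4\ell).
$$

Hence $\theta$ is admissible for large $\ell$, and the price is at most $(1+\delta)m_c/(2(1-3\delta)\ell)$.

If $\ell>\delta m_c$, use groups of size one. By (3.5), each has

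$$
\log(1/w_1)\ge\log(h_c^2/8)\ge2\ell-2\log(\ell/\delta)-\log8\ge2(1-\delta)\ell
$$

for large $\ell$.

The total price is therefore at most $(1+O(\delta)+o(1))\,k/(2\log(kh))$, and $\delta$ was arbitrary. ∎

**Theorem 3.5.** *Let $0<\eta\le1$ and $\epsilon=\operatorname{err}(\widehat X)$. Suppose that $\rho\epsilon^2\le\eta g/16$ and that the Ritz values are distinct. With any plan, Algorithm 2 achieves $\operatorname{err}(\widetilde X)\le\eta\epsilon$ using at most $2k+\mathcal PL_0$ exact products. The plan can be chosen so that*

$$
\mathcal P\le\frac{39k}{\operatorname{asinh}\kappa},\qquad\text{and}\qquad \mathcal P\le(1+o(1))\frac{k}{\log\kappa^2}\quad\text{as }\kappa\to\infty .
$$

*Proof.* Line 1 uses $k$ products, and line 3 uses at most $k+\mathcal PL_0$. In each group,

$$
\frac1{1-\bar w}\le1+\frac1{\log(1/\bar w)}\le1+\mathcal P .
$$

Lemma 3.1 gives $\sum_i\|v_i\|\le2\sqrt k\,\rho\epsilon$ and $\sigma_j\ge g/2$. Lemma 3.3 then gives $\|\widetilde e_j-e_j\|\le\eta\epsilon/(4\sqrt k)$ for every $j$.

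Also, $\|E-G\|_F\le\eta\epsilon/4$, so $\|\widetilde E-G\|_F\le\eta\epsilon/2\le1/8$. By (2.1), this bounds the norm of the sines, and the norm of the tangents is at most $\eta\epsilon$.

The bounds on $\mathcal P$ follow from Lemma 3.4 with $h=\sqrt{g/(2u)}$, on taking the cheaper of the two plans. ∎

For distinct targets, the starting accuracy need not depend on the final accuracy. Suppose that the initial error is at most $\epsilon_1\le g/(16\rho)$, and that $\epsilon_1$ is small enough to keep the Ritz values apart. Successive cycles with $\eta=\epsilon_1,\epsilon_1^2,\epsilon_1^4,\dots$ then all satisfy the hypothesis of the theorem.

### 3.3. Necessary Conditions

The lower bound uses rank-one perturbations of a known matrix, indexed by $t\in[-1,1]$. When the family is continued to one point $t_*>1$, all $k$ correction equations become singular together. The following rational function supplies the perturbations.

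**Lemma 3.6.** *Let $\mu_1,\dots,\mu_m>0$, with repetitions allowed. Put*

$$
Z=\sum_l\sqrt{\mu_l},\qquad S=2\sum_l\operatorname{asinh}\sqrt{2\mu_l/W},\qquad \zeta(\lambda)=\sqrt{\frac{\lambda}{1+2\lambda/W}},
$$

$$
\beta(\lambda)=\prod_l\frac{\zeta(\lambda)-\zeta(\mu_l)}{\zeta(\lambda)+\zeta(\mu_l)},\qquad F(\lambda)=\frac{2\beta(\lambda)\cosh S}{1+\beta(\lambda)^2}.
$$

*Then $F(\mu_l)=0$ for all $l$. Moreover, there are $a_i\in(0,W/2)$ and real $\nu_i\ne0$ such that*

$$
F(\lambda)=1+\sum_{i=1}^m\frac{\nu_i}{\lambda+a_i},\qquad \sum_i|\nu_i|\le7Z^2\cosh S .
$$

*Proof.* Changing the sign of $\zeta$ inverts $\beta$ and leaves $F$ unchanged. So $F$ is rational of degree at most $m$ in $\zeta^2$, and hence in $\lambda$. It vanishes at each $\mu_l$ because $\beta$ does. At $\lambda=\infty$ we have $\zeta=\sqrt{W/2}$ and $\beta=e^{-S}$, so $F(\infty)=1$.

For $\lambda=-a$ with $0<a<W/2$, write $\zeta=\mathrm iy$ with $y>0$. Then

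$$
a=\frac{y^2}{1+2y^2/W},\qquad F=\frac{\cosh S}{\cos\varphi},\qquad \varphi=2\sum_l\arctan\frac{\zeta(\mu_l)}y .
$$

As $y$ increases, $\varphi$ decreases from $m\pi$ to $0$. The poles of $F$ are therefore exactly the $m$ simple poles at $\varphi_i=(i-\frac12)\pi$. At these points,

$$
|\nu_i|=\cosh S\,\Big|\frac{da}{d\varphi}\Big|\le\cosh S\,\Big|\frac{d(y^2)}{d\varphi}\Big| .
$$

The last derivative has modulus $2y/|\varphi'(y)|$, which increases with $y$ and so decreases with $\varphi$. Its value at $\varphi_i$ is at most its mean over $[\varphi_i-\pi/6,\varphi_i]$. These intervals are disjoint, so the sum of the values is at most $6/\pi$ times $y^2$ at $\varphi=\pi/3$.

Since $\varphi\le2Z/y$, we have $y\le6Z/\pi$ at that point. The claim follows from $216/\pi^3<7$. ∎

The next lemma is a form of the McMillan degree bound [10].

**Lemma 3.7.** *Let $\mathcal M_0=\mathbb R^k\subset\mathbb R[t]^k$, and let $\mathcal M_{l+1}=\mathcal M_l+\operatorname{span}\{tp_l\}$ with $p_l\in\mathcal M_l$. Every minor of a matrix with columns in $\mathcal M_N$ has degree at most $N$.*

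*Proof.* Use induction on $N$. Write each column as an element of $\mathcal M_{N-1}$ plus a multiple of $tp_{N-1}$, and expand the minor by multilinearity. Terms containing $tp_{N-1}$ twice vanish. Every other term is a constant, or a constant times $t$, multiplied by a minor with columns in $\mathcal M_{N-1}$. ∎

**Theorem 3.8.** *Let $F,Z,S$ be as in Lemma 3.6, and suppose that $|F(\lambda_j)|\le\eta\le1$ for $j=1,\dots,k$. If $N=N(\eta)$ is finite, then*

$$
(N+k)\Big(2\operatorname{asinh}\big(Z\sqrt{7/u}\big)+S\Big)\ \ge\ k\log\frac1{c_0(N+2)^{5/2}\eta},
$$

*where $c_0=12\sqrt k\,(\lambda_1/\lambda_k)(3+u/\lambda_k)$.*

*Proof.* **Step 1: a family of small matrices.** Put

$$
t_*=1+\frac2u\sum_i|\nu_i|,\qquad \omega_i(t)=\nu_i\,\frac{t+\operatorname{sign}\nu_i}{t_*+\operatorname{sign}\nu_i}.
$$

Each $\omega_i$ is a positive multiple of $1+t$ or $1-t$. We have $\omega_i(t_*)=\nu_i$, and $\sum_i\omega_i(t)\le u$ on $[-1,1]$. By Lemma 3.6,

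$$
\operatorname{acosh}t_*\le2\operatorname{asinh}\big(Z\sqrt{7/u}\big)+S. \tag{3.6}
$$

For $t\in[-1,1]$, let $\phi_t=(\sqrt{\omega_i(t)})_{i=1}^m$ and $B_t=\operatorname{diag}(a_i)+\phi_t\phi_t^{\mathsf T}$. Then $0\preceq B_t\preceq\frac34WI$. By the Sherman–Morrison formula, the $i$th entry of $(B_t+\lambda_jI)^{-1}\phi_t$ is

$$
\frac{\sqrt{\omega_i(t)}}{(\lambda_j+a_i)f_j(t)},\qquad\text{where}\quad f_j(t)=1+\sum_{i'}\frac{\omega_{i'}(t)}{\lambda_j+a_{i'}} .
$$

The matrix $\Phi(t)=\operatorname{diag}(f_j(t))$ is affine in $t$, and $f_j(t_*)=F(\lambda_j)$. Thus

$$
I\preceq\Phi(t)\preceq(1+u/\lambda_k)I\ \text{ on }[-1,1],\qquad \|\Phi(t_*)\|\le\eta. \tag{3.7}
$$

**Step 2: the instance.** Let $R=N+2$ and $t_r=\cos\frac{(2r-1)\pi}{2R}$ for $r=1,\dots,R$. Take a large integer $d$ and a small $\tau>0$. Consider vectors made of blocks in $\mathbb R^d$ indexed by pairs $(i,r)$, and let $\bar B=\bigoplus_r(B_{t_r}\otimes I_d)$. Define $\bar V$ and $\bar E$ by their blocks

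$$
\bar V_{ir}=\tau\sqrt{\omega_i(t_r)}\,I_{d,k},\qquad \bar E_{ir}=\bar V_{ir}\,\Phi(t_r)^{-1}(\Lambda+a_iI)^{-1}.
$$

By Step 1, $\bar E\Lambda+\bar B\bar E=\bar V$. Also, $\bar V^{\mathsf T}\bar E$ is diagonal. Hence

$$
\bar A=\begin{pmatrix}\Lambda-\bar V^{\mathsf T}\bar E&\bar V^{\mathsf T}\\ \bar V&-\bar B\end{pmatrix}
\quad\text{is symmetric, and}\quad \bar A\binom I{\bar E}=\binom I{\bar E}\Lambda .
$$

The other eigenvalues of $\bar A$ are nonpositive by interlacing, and they are at least $-W$ for small $\tau$.

Let $U=I_k\oplus U_1\oplus\dots\oplus U_m$, where the $U_i$ are independent Haar orthogonal matrices and $U_i$ acts on the $Rd$ coordinates with first index $i$. The instance is

$$
A=U\bar AU^{\mathsf T},\qquad A_0=(\Lambda-\bar V^{\mathsf T}\bar E)\oplus\bigoplus_i\big(-a_i-\tfrac u2\big)I_{Rd},\qquad \widehat X=I_{n,k}.
$$

Neither $A_0$ nor $\widehat X$ depends on $U$. Since $U$ commutes with $A_0$, we have $\|A-A_0\|\le u/2+\|\bar V\|$. Choose $\tau$, independently of $d$, so small that this is at most $u$ and that $\epsilon=\operatorname{err}(\widehat X)=\|\bar E\|_F\le\min(\epsilon_0,1/10)$.

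**Step 3: what a method can compute.** We sample $U$ as the method runs. We keep subspaces $\mathcal E_i\subset\mathbb R^{Rd}$, initially zero, on which $U_i$ has been fixed. Conditionally on the past, $U_i$ is a uniformly distributed isometry from $\mathcal E_i^\perp$ onto $(U_i\mathcal E_i)^\perp$.

Let $q=(q_0,q_1,\dots,q_m)$ be a query. If $q_i$ has a nonzero component orthogonal to $U_i\mathcal E_i$, the preimage of its direction is uniform on the unit sphere of $\mathcal E_i^\perp$. We generate this preimage by projecting and normalizing a fresh standard Gaussian vector, and we add that vector to $\mathcal E_i$.

Now $\bar q=U^{\mathsf T}q$ is determined, with $\bar q_i\in\mathcal E_i$. We add $(\bar A\bar q)_i$ to $\mathcal E_i$, sample $U_i$ on the new direction, and answer $U\bar A\bar q$. The $k$ output columns are treated as queries that receive no answer. This procedure reproduces the joint law of $U$ and the run.

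At most $m(N+k)$ Gaussian vectors are used, and we draw that many in advance. Let $Y_r$ be the matrix of their $r$th blocks. We claim that after $l$ products there is a space $\mathcal M_l$, as in Lemma 3.7, with the following property: for every $z\in\mathcal E_i$ there is $p\in\mathcal M_l$ such that

$$
z_r\equiv\sqrt{\omega_i(t_r)}\,I_{d,k}\,p(t_r)\pmod{\operatorname{range}Y_r}\qquad\text{for all }r. \tag{3.8}
$$

Each Gaussian vector satisfies (3.8) with $p=0$. If the $\bar q_i$ correspond to $p_i\in\mathcal M_l$, then $(\bar A\bar q)_i$ corresponds to

$$
\tau q_0-a_ip_i-\sum_{i'}\omega_{i'}(t)\,p_{i'} .
$$

The last sum does not depend on $i$, and it equals $p'+tp''$ with $p',p''\in\mathcal M_l$. The claim follows with $\mathcal M_{l+1}=\mathcal M_l+\operatorname{span}\{tp''\}$.

The range of $Y_r$ is a uniformly random subspace of $\mathbb R^d$ of fixed dimension. So, with probability tending to one as $d\to\infty$, every unit vector in the range of $I_{d,k}$ has distance at least $1/2$ from the range of each $Y_r$. The method succeeds with probability at least $1/2$. Fix $d$ and an outcome in which both events occur.

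By (2.1), the range of $U^{\mathsf T}\widetilde X$ is that of a matrix $\binom I{\widetilde E}$ with $\|\widetilde E-\bar E\|_F\le2\eta\|\bar E\|_F$. Apply (3.8) to the columns of $\widetilde E/\tau$. We obtain matrices $P_i$ with columns in $\mathcal M_N$ such that

$$
\sum_{i,r}\omega_i(t_r)\big\|P_i(t_r)-\Phi(t_r)^{-1}(\Lambda+a_iI)^{-1}\big\|_F^2\le16\eta^2\sum_{i,r}\omega_i(t_r)\big\|\Phi(t_r)^{-1}(\Lambda+a_iI)^{-1}\big\|_F^2 .
$$

**Step 4: a determinant.** The last inequality holds for at least one single index $i$. For that index, put $P=P_i(\Lambda+a_iI)$. Since $1\pm t_r\ge1/(2R^2)$ and $\sum_r(1\pm t_r)=R$,

$$
\|P(t_r)-\Phi(t_r)^{-1}\|\le6\eta\sqrt k\,R^{3/2}\lambda_1/\lambda_k=:\vartheta\qquad\text{for all }r .
$$

Define $Q(t)=I-(\Phi(t)-\Phi(t_*))P(t)$, so that $Q(t_*)=I$. On $[-1,1]$,

$$
Q=\Phi(t_*)\Phi^{-1}-(\Phi-\Phi(t_*))(P-\Phi^{-1}).
$$

By (3.7), $\|Q(t_r)\|\le(3+u/\lambda_k)\vartheta$. The degree of $Q$ is at most $R-1$, and the Lagrange basis polynomials for Chebyshev nodes are bounded by $2$ on $[-1,1]$. Hence $\|Q(t)\|\le c_0R^{5/2}\eta$ on that interval.

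Expanding $\det Q$ in principal minors of $P$ and using Lemma 3.7 gives $\deg\det Q\le N+k$. Chebyshev's bound on the growth of polynomials now yields

$$
1=\det Q(t_*)\le\big(c_0R^{5/2}\eta\big)^k\exp\big((N+k)\operatorname{acosh}t_*\big).
$$

Take logarithms and apply (3.6). ∎

Combining the upper and lower bounds answers the question of Section 1.

**Theorem 3.9.** *Assume (1.1) and $u\le W/4$, and let $\Gamma$ be given by (1.2).*

1. *If the targets are distinct, then $\limsup_{\eta\to0}N(\eta)/L\le40\,\Gamma$.*
2. *If the targets lie in $[g,2g]$, then $\liminf_{\eta\to0}N(\eta)/L\ge\Gamma/8$.*
3. *If both conditions hold and $k^2g\le W$, then the upper and lower limits are both*
$$
(1+o(1))\,\frac{k}{\log(k^2g/u)}\qquad\text{as }k^2g/u\to\infty,
$$
*uniformly in the remaining parameters.*

*Proof.* Put $a=\operatorname{asinh}\kappa$ and $b=k\operatorname{asinh}\sqrt{g/W}$, so that $\Gamma=k/(a+b)$.

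(1) For small $\epsilon_0$, Lemma 3.1 keeps $\chi$ bounded away from zero, so $L_0=L+O(1)$. By Theorem 3.5 and Lemma 3.2, the upper limit is at most $\min\{39k/a,\ k/(2b)\}\le40k/(a+b)$.

(2) Apply Theorem 3.8 with $\mu_j=\lambda_j$, so that $F(\lambda_j)=0$. Along any sequence on which $N/L$ is bounded, $\log(N+2)=o(L)$. Since $Z\le k\sqrt{2g}$ and $S\le4b$,

$$
\liminf_{\eta\to0}\frac{N(\eta)}L\ge\frac k{2\operatorname{asinh}(\sqrt{14}\,\kappa)+4b}\ge\frac\Gamma8 .
$$

(3) Here $b\le1$, so the denominator just displayed is $\log\kappa^2+O(1)$. The matching upper bound is in Theorem 3.5. ∎

## 4. Comparison of Costs

Table 1 lists guaranteed counts for distinct targets as $\eta\to0$. These are analytical bounds, and no numerical experiments are reported. The first row uses the convergence factor $W/(W+2g)$ of [21] under the best shift. The third uses the preconditioners $B_0+(u+\sigma_j)I$, which give condition numbers at most $1+2u/g$ in the limit of an accurate start.

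**Table 1.** Exact products per unit of $\log(1/\eta)$.

| Method | Uses the copy | Count |
|---|---|---|
| Subset refinement [21] | for the start only | $k/\log(1+2g/W)$ |
| Single-vector Lanczos | no | $1/(2\operatorname{asinh}\sqrt{g/W})$ |
| Preconditioned CG on each column | yes | $k/(2\operatorname{asinh}\sqrt{g/(2u)})$ |
| Algorithm 2 | yes | $39k/\operatorname{asinh}(k\sqrt{g/u})$ |

If $k\le\sqrt{u/g}$, Algorithm 2 needs $O(\sqrt{u/g})$ products per unit, the same order as for one eigenvector. For example, when $u=k^2g$ and $W=k^4g$, the second and third rows are of order $k^2$, while the last is of order $k$. In this regime the copy does not resolve the gap, so the accurate start must in general come from another source.

If $g/u$ is large and $k^2g\le W$, the gain over separate refinement is asymptotically $1+2\log k/\log(g/u)$. For distinct targets in $[g,2g]$, Theorem 3.9(3) shows that no method gains more. In particular, when such targets are fixed and $u\to0$, the usual $k$ exact products per $\log(1/u)$ of accuracy are optimal to leading order.

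## 5. Variants of the Problem

### 5.1. Finite accuracy

The start-up cost $\mathcal P\log(1/\chi)$ grows with the group size. At finite accuracy, groups of about $L$ eigenvectors are the largest that pay, and no other method avoids this limit.

**Theorem 5.1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $W\ge\max(4u,k^2g)$, and let the targets lie in $[g,2g]$ at mutual distances at least $g/k$. If $L\ge c_2\log(2W/g)$ and $m=\min(k,\lceil L\rceil)$, then*

$$
\frac{c_1\,kL}{\operatorname{asinh}(m\sqrt{g/u})}-k\ \le\ N(\eta)\ \le\ \frac{c_2\,kL}{\operatorname{asinh}(m\sqrt{g/u})}+2k .
$$

*Proof.* Put $a=\operatorname{asinh}(m\sqrt{g/u})$. Since $m\sqrt{g/W}\le1$ and $u\le W/4$,

$$
m\sqrt{g/W}\le\operatorname{asinh}\big(2m\sqrt{g/W}\big)\le a. \tag{5.1}
$$

For the upper bound, take $\epsilon_0$ so small that the shifts lie in $[g/2,2g]$ and are at least $g/(2k)$ apart. Split them by their index modulo $\lceil k/m\rceil$. Each part has at most $m$ members, which are at least $g/(2m)$ apart. Lemma 3.4(1) gives a plan of price $O(k/a)$.

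If a shift has $p$ members of its part below it and $q$ above it, then

$$
\chi_j\ge\frac{p!}{(16m)^p}\cdot\frac{q!}{(16m)^q}\ge e^{-32m}.
$$

Together with (5.1), this gives $L_0=O(L)$, with an absolute constant, whenever $L\ge\log(2W/g)$. Theorem 3.5 proves the upper bound. In particular, $N(\eta)=O(LW/g)$.

For the lower bound, take $\mu_j=\lambda_j$ if $m=k$. Otherwise take $\mu_1=\dots=\mu_m=g$. In the second case $S\le2\sqrt2$, and $|\beta|\le5^{-m}$ on $[g,2g]$. Hence $|F(\lambda_j)|\le17\cdot5^{-m}\le\eta$ once $L\ge5$.

In both cases $Z\le m\sqrt{2g}$, and $S\le4a$ by (5.1). For $c_2$ large enough, the bound on $N(\eta)$ gives $\log(c_0(N+2)^{5/2})\le L/2$. Theorem 3.8 then yields $12a(N+k)\ge kL/2$. ∎

### 5.2. A multiple eigenvalue

The assumption of distinct targets in Theorem 3.9(1) cannot be dropped.

**Corollary 5.2.** *If $u\le W/4$ and $\lambda_1=\dots=\lambda_k=g$, then*

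$$
\liminf_{\eta\to0}\frac{N(\eta)}L\ge\frac{k}{8\operatorname{asinh}\sqrt{g/u}} .
$$

*Proof.* Apply Theorem 3.8 with $m=1$ and $\mu_1=g$. The bracket on its left-hand side is at most $(2\sqrt7+2)\operatorname{asinh}\sqrt{g/u}$. ∎

For a $k$-fold eigenvalue, separate refinement is therefore optimal up to a constant factor.

## 6. Conclusion

A low-precision copy and a shared iteration can be used together. For distinct targets in $[g,2g]$, an accurate start and $W\ge\max(4u,k^2g)$, joint refinement at high accuracy costs as much, up to a constant factor, as separate refinement would cost with a copy $k^2$ times more accurate. No adaptive randomized method improves on this order in the worst case.

Our count includes only exact products and treats work with the copy as free. Lemma 3.3 allows rounding errors in the low-precision solves, but the predictor and residuals involve growing vectors, and we have not analyzed their rounding errors. The optimal constant for bounded $k^2g/u$, and the exact count for targets spread over many scales, remain open.
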